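# The width of group words: a sharp and uniform loss barrier in the nested abelian case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shutman, Louidor and Tessler bound from above the width with which a bilinear two-layer network can implement a word in a finite group. We study how far this width can be lowered if the squared loss only has to be small. Suppose that the group is abelian and that the word is *nested*: of the two subgroups swept out by its letters, one contains the other. This covers the group operation, and every word in an abelian $p$-group. We find an explicit width $m^*$ at which the loss can be made arbitrarily small. At width at most $(1-\eta)m^*$, the relative loss exceeds a positive constant depending on $\eta$ alone, whatever the size of the group or of the weights. The threshold can lie below the tensor rank. For non-nested words with sufficiently many complex summands, mixing representations beats $m^*$. For multiplication in the non-abelian group $M_5(2)$, we lower the width sufficient for arbitrarily small loss from 64 to 56.

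## 1. Introduction, contribution

### 1.1. Background and motivation

Group operations have been a standard test case for small networks since the discovery of grokking [15, 9]. Shutman, Louidor and Tessler [17] extended this setting to two-letter words. They observed that a bilinear network of width $m$ implements exactly the real tensors of rank at most $m$. By splitting the tensor of a word along the real representations of the group, they obtained upper bounds on the required width. For modular addition, their count is one neuron per real character and three per conjugate pair.

Training only has to make the loss small, so a lower bound on rank would not show that these counts are optimal. A tensor can be a limit of tensors of smaller rank. Even if it is not, its relative distance from them could tend to zero as the group grows. For example, addition modulo $p$ has rank $p$ over $\mathbb C$. One might hope that $1.1p$ real neurons fit all but a vanishing fraction of it.

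### 1.2. Contribution

Our main result, Theorem 4.3, rules this out. For every nested word in a finite abelian group, it locates the width $m^*$ at which small relative loss becomes possible, with an error bound that is uniform over all such groups and words. For addition modulo $p$ we have $m^*\sim\frac32p$. For the word $aba$ in a cyclic group of even order we have $m^*\sim\frac54|G|$, although the rank is $\sim\frac32|G|$. Between the threshold and the rank, the loss can approach zero only if the weights diverge.

We then show that nestedness cannot be dropped. For non-nested words with enough complex summands, every narrowest family of networks with loss tending to zero must mix representations (Theorem 4.6). Finally, we apply the same constructions to a non-abelian example of [17]. A component for which both the bound and the experiments there give 21 neurons can be approximated arbitrarily well with 18.

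Proofs are in Appendix A.

## 2. Learning task and model

Let $G$ be a finite group and $w$ a word in $a^{\pm1},b^{\pm1}$. Following [17], the *word tensor* and the tensor of the *Hadamard model* with weights $W=(A,B,C)$, where $A,B,C\in\mathbb R^{m\times G}$, are
$$\delta_{G,w}=\sum_{a,b\in G}1_a\otimes1_b\otimes1_{w(a,b)},\qquad T_W=\sum_{i=1}^mA_{i,:}\otimes B_{i,:}\otimes C_{i,:}.$$
Unmarked norms are Euclidean (Frobenius). The best *relative loss* at width $m$ is
$$\mathcal L_m(G,w)=\inf_W\frac{\|T_W-\delta_{G,w}\|^2}{\|\delta_{G,w}\|^2}.$$
This is the best mean squared loss on the full dataset, divided by that of the zero network.

The *border rank* of a real tensor is the least $m$ for which it is a limit of real tensors of rank at most $m$. Thus $\mathcal L_m(G,w)=0$ exactly when $m$ is at least the border rank of $\delta_{G,w}$. We identify tensors with trilinear forms and write $\iota=\sqrt{-1}$.

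## 3. Background on stable polynomials and projections

### 3.1. Stable polynomials

A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. We use two known facts.

**(S1)** Each of the following operations sends stable polynomials to stable polynomials or to zero: scaling a variable by a positive number, identifying variables, giving a variable a real value, differentiating, and taking limits of bounded degree [20].

**(S2)** Let $\alpha,\beta$ be exponent vectors occurring in a homogeneous stable polynomial, with $\alpha_i<\beta_i$. Then $\alpha+e_i-e_j$ also occurs for some $j\ne i$ [5, 6].

### 3.2. The law of a projection

An orthogonal projection $\Pi$ defines a random set $Q$ of $\operatorname{rank}\Pi$ coordinates, chosen with probability $\det\Pi[Q,Q]$. By Cauchy–Binet, for $Z=\operatorname{diag}(z_j)$,
$$\mathbb E\prod_{j\in Q}z_j=\det\big(\mathrm{Id}+(Z-\mathrm{Id})\Pi\big).\tag{1}$$

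## 4. Analysis

In this section $G$ is abelian and is written additively.

### 4.1. A normal form for word tensors

We have $w(a,b)=\nu_aa+\nu_bb$, where $\nu_a,\nu_b$ are the exponent sums of the letters. Put
$$H=\nu_aG,\quad K=\nu_bG,\quad I=H\cap K,\quad h_1=[H:I],\quad h_2=[K:I],\quad h=h_1h_2.$$
Let $I$ have $l$ real characters and $k$ conjugate pairs of non-real characters. Set
$$n=|H+K|=h(l+2k),\qquad m^*=n+k.$$

We call $(G,w)$ *nested* if $H\subseteq K$ or $K\subseteq H$. This holds whenever $G$ is a $p$-group, and whenever one exponent sum divides the other.

For $\mathbb F\in\{\mathbb R,\mathbb C\}$, define a real trilinear form on $\mathbb F^{h_1}\times\mathbb F^{h_2}\times\mathbb F^{h_1\times h_2}$ by
$$O_{\mathbb F}(x,y,z)=\Re\sum_{\alpha,\beta}x_\alpha y_\beta z_{\alpha\beta}.$$

**Lemma 4.1.** Up to a positive scalar and isometric embeddings of the three factors, $\delta_{G,w}$ equals
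$$T=O_{\mathbb R}^{\oplus l}\oplus\big(2^{-1/2}O_{\mathbb C}\big)^{\oplus k}.\tag{2}$$

Three neurons per complex product would implement $O_{\mathbb C}$ with width $3h$. Approximation allows fewer.

**Lemma 4.2.** For all $h_1,h_2\ge1$, the border rank of $O_{\mathbb C}$ is $2h+1$. Consequently $\mathcal L_{m^*}(G,w)=0$ for every finite abelian $G$ and every $w$.

### 4.2. The loss barrier

**Theorem 4.3.** For every $\eta\in(0,1)$ there is $\Delta(\eta)>0$ such that, for every finite abelian $G$ and every $w$ with $(G,w)$ nested,
$$m\le(1-\eta)m^*\quad\Longrightarrow\quad\mathcal L_m(G,w)\ge\Delta(\eta).$$
In the other direction, for such pairs $\mathcal L_m(G,w)\le3(1-m/m^*)$ whenever $m\le m^*$.

Hence, along any sequence of nested tasks and widths, the best relative loss tends to zero if and only if $\liminf m/m^*\ge1$. For a single nested task, the border rank is exactly $m^*$.

The complex rank of (2) is $n$. Polynomial equations for low-rank tensors therefore cannot detect the additional $k$ neurons. Our proof assigns each neuron to at least one of the three factors, and restricts that factor to a subspace on which the neuron vanishes. This annihilates the network. The work lies in finding an assignment that preserves a fixed fraction of the target.

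The bound passes to the two-layer perceptron with square activation, whose output tensor is $\sum_i(A_{i,a}+B_{i,b})^2C_{i,c}$.

**Corollary 4.4.** If $(G,w)$ is nested and $|I|\ge2$, every such perceptron of width at most $(1-\eta)(m^*-h)$ has relative loss at least $\Delta(\eta)/2$.

### 4.3. The threshold and the rank

**Proposition 4.5.** If $(G,w)$ is nested, then $\operatorname{rank}\delta_{G,w}=n+hk$. Thus for $n+k\le m<n+hk$ the loss has infimum zero, and the weights diverge along every minimizing sequence.

For $w=aba$ on $\mathbb Z_{32}$, the threshold is 39 and the rank is 46.

### 4.4. Non-nested words

For a character $\chi$ of $I$, consider the real functions spanned by the characters of $G$ that restrict to $\chi$ or $\bar\chi$. These spaces decompose $\mathbb R^G$ orthogonally. Call $W$ *separated* if every row of $C$ lies in one of them, so that each neuron serves one summand of (2).

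**Theorem 4.6.** For every finite abelian $G$ and every $w$, separated networks of width $m$ achieve arbitrarily small loss if and only if $m\ge m^*$. If $(G,w)$ is not nested, unrestricted networks do so already at width
$$m^*-\left\lfloor\frac{k}{2h+1}\right\rfloor.$$

Once $k\ge2h+1$, separated networks therefore have optimal width exactly when the task is nested. For $a^2b^3$ on $\mathbb Z_{162}$, they need 175 neurons, while 174 suffice without separation.

## 5. The case of group multiplication

### 5.1. Abelian groups

For $w=ab$ we have $m^*=l+3k=(3|G|-l)/2$. This is the sum of the bounds in [17, Proposition 5.2]. By Theorem 4.3, saving any fixed percentage of these neurons costs a fixed percentage of the fit, uniformly over all finite abelian groups.

### 5.2. Representations of type II

A real representation is of *type II* if it has the form $\psi\oplus\bar\psi$, with $\psi$ irreducible and not isomorphic to $\bar\psi$. If $\dim\psi=d$, the bound of [17] for the corresponding component of $\delta_{G,ab}$ is three times the rank of real $d\times d$ matrix multiplication. For $d=2$ this is 21, which is also the least successful width in the experiments there.

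**Proposition 5.1.** For any finite group, this component has border rank at most $2d^3+d$, which is 18 for $d=2$. Moreover, for $M_5(2)=\langle u,v\mid u^{16}=v^2=1,\ vuv=u^9\rangle$,
$$\mathcal L_{56}(M_5(2),ab)=0.$$

The bounds of [17], which concern exact implementation, sum to 64 for this group.

## 6. Related work

### 6.1. Learning group operations

He et al. [11] prove that neurons select single representations in a small-logit training regime. Marchetti et al. [14] give sufficient widths for sequential group composition. Our lower bound holds for all weights, and hence for every training method.

### 6.2. Real bilinear complexity

The rank $l+3k$ of the algebra $\mathbb R^l\times\mathbb C^k$ follows from Winograd [21] and Alder–Strassen [1]. The rank formula in Proposition 4.5 is an instance of the theory of matrix pencils [12]. That one complex product has real border rank three follows from [7]. The case $h_1=1$ of Lemma 4.2 also belongs to the classical theory of pencils; see [3, 19].

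The closest lower bound in the literature is due to Spiizer [18, Theorem 1.5(d)]: $k\ge2$ complex products have real border rank at least $2k+2$. It concerns error tending to zero for a fixed tensor. Theorem 4.3 allows a fixed relative error at every size, and also treats products that share an input. The saving in Theorem 4.6 adapts Schönhage's direct sum construction [16].

### 6.3. Methods

Annihilating terms by restriction is the substitution method, whose border version appears in [4, 13]. We make it fractional using a scaling of the kind introduced by Barthe and Forster [2, 8]. We round it with Gurvits's coefficient inequality [10], which acts as a quantitative substitute for matroid union. Lemma A.1 is a continuous analogue of the isolation lemma of Mulmuley, Vazirani and Vazirani.

## 7. Summary and Discussion

For nested words in abelian groups, the width needed for small squared loss is $m^*$, both for a fixed group and asymptotically. Our results do not address argmax accuracy, or whether gradient descent finds the narrow solutions.

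Two quantitative questions remain. The constant $\Delta(\eta)$ from our proof is very small and is not computed, and we do not know whether it can be taken proportional to $\eta$. For non-nested words, we know only that the border rank lies between $n$ and the bound of Theorem 4.6.

## Appendix A. Proofs of statements

### A.1. Proofs for Section 4.1

**Proof of Lemma 4.1.** The fibres of $a\mapsto\nu_aa$ have equal size, as do those of $b\mapsto\nu_bb$. Up to a scalar and isometric embeddings, the word tensor is therefore $\sum_{u\in H,v\in K}X_uY_vZ_{u+v}$.

Choose representatives $u_\alpha$ of $H/I$ and $v_\beta$ of $K/I$. The sums $u_\alpha+v_\beta$ represent $(H+K)/I$ without repetition. Let $X^\alpha,Y^\beta,Z^{\alpha\beta}$ be the restrictions to these cosets, viewed as functions on $I$. The unitary Fourier transform on $I$ turns the form into
$$|I|^{1/2}\sum_\chi\sum_{\alpha,\beta}\widehat{X^\alpha}(\chi)\,\widehat{Y^\beta}(\chi)\,\overline{\widehat{Z^{\alpha\beta}}(\chi)}.$$
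Apart from the factor $|I|^{1/2}$, a real character contributes $O_{\mathbb R}$. A conjugate pair contributes $2^{-1/2}O_{\mathbb C}$, in the isometric coordinates $\sqrt2\widehat X,\sqrt2\widehat Y,\sqrt2\,\overline{\widehat Z}$. ∎

Projecting onto the embedded factors increases neither rank nor error. The $n$ slices of $T$ along its third factor are orthonormal, so $\|T\|^2=n$. Together with the Eckart–Young theorem, this gives
$$\mathcal L_m=\frac1n\inf_{\operatorname{rank}S\le m}\|T-S\|^2\ \ge\ 1-\frac mn.\tag{3}$$

**Proof of Lemma 4.2.** Let $p$ be a complex polynomial of degree at most $d$. By Hermite interpolation at $\pm\iota$, there is a unique real polynomial $F(\xi)$ of degree at most $2d+1$ that is congruent to $p((\xi-\iota)/\epsilon)$ modulo $(\xi-\iota)^{d+1}$. It depends real-linearly on $p$, and its coefficients are $O(\epsilon^{-d})$. Hence, coefficientwise,
$$F(\iota+\epsilon\tau)=p(\tau)+O(\epsilon).$$

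Apply this to $\sum_{\alpha=0}^{h_1-1}x_\alpha\tau^\alpha$ and $\sum_{\beta=0}^{h_2-1}y_\beta\tau^{h_1\beta}$, obtaining $F_x$ and $F_y$. The coefficient of $\tau^{\alpha+h_1\beta}$ in $(F_xF_y)(\iota+\epsilon\tau)$ tends to $x_\alpha y_\beta$. The polynomial $F_xF_y$ has degree at most $2h$, so it is a linear function of its values at distinct real points $\xi_1,\dots,\xi_{2h+1}$. Thus there are real linear forms $c_i$, depending on $\epsilon$, with
$$\sum_{i=1}^{2h+1}F_x(\xi_i)F_y(\xi_i)c_i(z)=O_{\mathbb C}(x,y,z)+O(\epsilon).\tag{4}$$

Conversely, suppose tensors of rank at most $2h$ tend to $O_{\mathbb C}$. Their spaces of slices along the third factor eventually have dimension $2h$, and so are spanned by real rank-one matrices. By compactness, the slice space of $O_{\mathbb C}$ contains such a matrix. But its elements are real parts of complex bilinear forms, and these have even rank.

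Finally, $O_{\mathbb R}$ has rank $h$, and $hl+(2h+1)k=m^*$. ∎

### A.2. Proofs for Section 4.2

By symmetry, assume $h_1=1$. We work with (2) for arbitrary $l,k\ge0$, not both zero. Until the proof of the theorem itself, fix $h$ and $\eta$, allow constants to depend on them, and assume
$$n\le r\le(1-\eta)m^*.\tag{5}$$
In particular $r\le3n/2$. Factor $f\in\{1,2,3\}$ has dimension $n_f\le n$.

**Cells and triples.** Partition the coordinates into *cells*, grouped into *triples* $g$ with one cell in each factor.

- A real summand has cells $x,y,z$ of dimensions $1,h,h$. They form one triple, with $\mu_g=h$.
- A complex summand has cells $x,y_\beta,z_\beta$, each of real dimension 2. They form $h$ triples $(x,y_\beta,z_\beta)$, each with $\mu_g=3$.

Then $T=\sum_gT_g$, where $T_g$ is supported on the cells of $g$. A cell of factor 1 lies in at most $h$ triples, and any other cell lies in exactly one.

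Let $|c|$ be the dimension of a cell, and let $D_g=\sum_{c\in g}|c|$. A *count vector* $\kappa$ assigns to each cell an integer in $[0,|c|]$. It is *live at $g$* if
$$\kappa_c\ge1\ \text{ for all }c\in g,\qquad\sum_{c\in g}\kappa_c>D_g-\mu_g.$$

If subspaces of the cells of $g$ have live dimensions, then $T_g$ does not vanish on their product. In the real case, the last two dimensions sum to more than $h$. In the complex case, one subspace is all of $\mathbb C$ and the other two are nonzero.

**Projections.** Consider $S=\sum_{i=1}^ra_i^1\otimes a_i^2\otimes a_i^3$. For $P\subseteq[r]$, let $\Pi_f(P)$ project onto $\{a_i^f:i\in P\}^\perp$. Then
$$P_1\cup P_2\cup P_3=[r]\quad\Longrightarrow\quad\big(\Pi_1(P_1)\otimes\Pi_2(P_2)\otimes\Pi_3(P_3)\big)S=0.\tag{6}$$

Write $\Pi^\circ$ for the block-diagonal part of $\Pi$ with respect to the cells. For $\Pi=\Pi_1\oplus\Pi_2\oplus\Pi_3$, let $\mathbb P_\Pi(\kappa)$ be the probability that the random set of Section 3.2 meets every cell $c$ in exactly $\kappa_c$ coordinates.

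The first lemma makes all these projections nearly block-diagonal at once.

**Lemma A.1.** For every $\zeta>0$ there is $L$, independent of $l,k,r$ and $S$, with the following property. Invertible diagonal maps of the three factors take $S$ to a tensor $S'$ with $\|T-S'\|\le e^L\|T-S\|$, whose projections satisfy
$$\|\Pi_f(P)-\Pi_f(P)^\circ\|^2\le\zeta n\quad\text{for all }f,P.$$

*Proof.* Give the cells of factors 1 and 2 independent weights $\omega_c$, uniform on $[0,L]$. Define the weights in factor 3 by requiring $\sum_{c\in g}\omega_c=0$ for every triple. Multiply each cell by $e^{-\omega_c/2}$. The induced map on tensors fixes $T$ and has operator norm at most $e^L$.

Within each factor the weights are independent with densities at most $1/L$. For factor 3, this holds conditionally on the weights of factor 1.

Fix $f,P$ with $\Pi_f(P)\neq0$, and let the columns of $U$ be a basis of its original range. The new projection $\Pi$ has range $e^{\omega/2}\operatorname{im}U$. The function $\psi(\omega)=\log\det(U^Te^\omega U)$ is convex, by Cauchy–Binet. If $E_c$ is the projection onto cell $c$, its gradient and Hessian are
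$$\partial_c\psi=\operatorname{Tr}(E_c\Pi),\qquad\mathcal H_{cc'}=\mathbf 1_{c=c'}\operatorname{Tr}(E_c\Pi)-\operatorname{Tr}(E_c\Pi E_{c'}\Pi).$$
The subtracted matrix is a Gram matrix. With $D=\max(2,h)$, we obtain
$$0\le\partial_c\psi\le D,\qquad0\preceq\mathcal H\preceq D\,\mathrm{Id},\qquad\operatorname{Tr}\mathcal H=\|\Pi-\Pi^\circ\|^2.$$

Let $J$ be a set of cells of this factor, and fix the weights outside $J$. By convexity, $\omega_J\mapsto\nabla_J\psi$ is injective on the set where its Jacobian $\det\mathcal H[J,J]$ is positive. Its image lies in $[0,D]^J$. Changing variables gives $\mathbb E\det\mathcal H[J,J]\le(D/L)^{|J|}$.

Since $(1+L)^x\le1+Lx$ on $[0,1]$, expanding in principal minors yields
$$\mathbb E\,(1+L)^{\operatorname{Tr}\mathcal H/D}\le\mathbb E\det(\mathrm{Id}+L\mathcal H/D)\le2^n.$$
By Markov's inequality, the probability that some pair $f,P$ fails is at most $3\cdot2^{r+n}(1+L)^{-\zeta n/D}$. This is less than 1 once $(1+L)^{\zeta/D}>24$. ∎

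The next two lemmas will contradict each other when $S$ is close to $T$.

**Lemma A.2.** For all $\gamma,\Lambda>0$ there is $\zeta>0$, independent of $l,k$, with the following property. Suppose orthogonal projections $\Pi_f$ satisfy
$$\|\Pi_f-\Pi_f^\circ\|^2\le\zeta n\quad(f=1,2,3),\qquad\|(\Pi_1\otimes\Pi_2\otimes\Pi_3)T\|^2\le\zeta n.$$
Then every $\kappa$ with $\mathbb P_\Pi(\kappa)\ge e^{-\Lambda n}$ is live at fewer than $\gamma n$ triples.

*Proof.* Round the eigenvalues of $\Pi_f^\circ$ to the nearer of 0 and 1, obtaining a block-diagonal projection $\bar\Pi_f$. We have
$$\operatorname{Tr}\big(\Pi_f^\circ-(\Pi_f^\circ)^2\big)=\|\Pi_f-\Pi_f^\circ\|^2,$$
and $\min(x,1-x)^2\le x(1-x)$ on $[0,1]$. Hence $\|\Pi_f-\bar\Pi_f\|^2\le2\zeta n$.

Each flattening of $T$ has operator norm at most $\sqrt h$. Replacing the projections one at a time gives
$$\|(\bar\Pi_1\otimes\bar\Pi_2\otimes\bar\Pi_3)T\|\le(1+3\sqrt{2h})\sqrt{\zeta n}.$$
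The square of the left side is a sum over triples. Let $\bar\kappa_c$ be the rank of $\bar\Pi=\bigoplus_f\bar\Pi_f$ on cell $c$. Each triple at which $\bar\kappa$ is live contributes a positive amount. By compactness of the Grassmannians, this amount is bounded below in terms of $h$. So $\bar\kappa$ is live at $O(\zeta n)$ triples.

Fix $b>0$, and let $Z$ act on cell $c$ as $z_c=\exp(b\operatorname{sign}(\kappa_c-\bar\kappa_c))$. The matrix $N=\mathrm{Id}+(Z-\mathrm{Id})\bar\Pi$ satisfies $\det N=z^{\bar\kappa}$ and $\|N^{-1}(Z-\mathrm{Id})\|_{\rm op}\le e^b$. The trace norm of $\Pi-\bar\Pi$ is at most $5\sqrt\zeta\,n$. By (1) and the inequality $|\det(\mathrm{Id}+X)|\le e^{\|X\|_{\rm tr}}$,
$$\mathbb P_\Pi(\kappa)z^\kappa\le\det\big(N+(Z-\mathrm{Id})(\Pi-\bar\Pi)\big)\le z^{\bar\kappa}\exp(5e^b\sqrt\zeta\,n).$$
Thus $b\|\kappa-\bar\kappa\|_1\le(\Lambda+5e^b\sqrt\zeta)n$. The number of triples at which $\kappa$ is live is therefore at most
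$$O(\zeta n)+\frac hb\big(\Lambda+5e^b\sqrt\zeta\big)n.$$
Take $b=2h\Lambda/\gamma$, and then take $\zeta$ small. ∎

Call the decomposition of $S$ *generic* if, in each factor, any $n_f$ vectors chosen among the $a_i^f$ and the coordinate vectors form a basis.

**Lemma A.3.** There are $\gamma,\Lambda>0$, depending only on $h,\eta$, with the following property. For every generic decomposition satisfying (5), there are sets with $P_1\cup P_2\cup P_3=[r]$ and a count vector $\kappa$, live at $\gamma n$ triples or more, such that
$$\mathbb P_\Pi(\kappa)\ge e^{-\Lambda n},\qquad\text{where }\Pi=\bigoplus_f\Pi_f(P_f).$$

*Proof. Step 1: removing neurons fractionally.* Put $v_c=2$ for complex cells and $v_c=\frac{2h}{2h+1}|c|$ for real cells. The sum of $v_c$ over factor $f$ is
$$V_f=\varrho_fm^*\le n_f,\qquad(\varrho_1,\varrho_2,\varrho_3)=\tfrac2{2h+1}(1,h,h).$$
Note that $\sum_f\varrho_f=2$.

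In factor $f$, choose a set $P\subseteq[r]$ and a set $Q$ of coordinates, with $|P|+|Q|=n_f$, with probability proportional to
$$\det(a^f_P,e_Q)^2\prod_{i\in P}\lambda_i.$$
The squared determinant is the Gram determinant of $a_P^f$ times $\det\Pi_f(P)[Q,Q]$. Given $P$, the set $Q$ therefore has the law associated with $\Pi_f(P)$.

For $s\in[0,1)$, choose the $\lambda_i$ so that $\Pr(i\in P)=sV_f/r$ for every $i$. For $s=0$, take $\lambda=0$. For $s>0$, genericity makes the laws of $P$ an exponential family supported on all sets of size at most $n_f$. The prescribed mean is interior to their convex hull, since $sV_f<n_f\le r$. It is therefore attained.

Under this law, put $d_c(s)=|c|-\mathbb E|Q\cap c|\ge0$. Then $d_c(0)=0$, and
$$\sum_{c\text{ in factor }f}d_c(s)=\mathbb E|P|=sV_f.\tag{7}$$

*Step 2: choosing the three fractions.* Let $M=\lceil4/\eta\rceil$ and $\Gamma=\{0,\frac1M,\dots,\frac{M-1}M\}$. For $y\in[0,1]$ define
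$$\tau_c(y)=\max\{s\in\Gamma:\ d_c(s)\le(1-1/M)v_cy\}.$$

Choose a triple $g=(c_1,c_2,c_3)$ with probability $v_{c_2}/V_2$. For each $f$, the cell $c_f$ then equals $c$ with probability $v_c/V_f$. Given $g$, choose $y_1,y_2,y_3$, each uniform on $[0,1]$, such that
$$\sum_fv_{c_f}y_f=\mu_g.\tag{8}$$

For a complex triple, use the standard coupling
$$(y_1,y_2,y_3)=\big(1-\{2u\},\ u,\ \{u+\tfrac12\}\big),$$
where $u$ is uniform on $[0,1)$ and braces denote fractional parts. Its sum is $3/2$. For a real triple, also choose $j$ independently and uniformly in $\{0,\dots,h-1\}$, and replace $y_2,y_3$ by $(j+y_2)/h$ and $(h-1-j+y_3)/h$. Then $y_1+hy_2+hy_3=h+\frac12$, which is (8).

Put $s_f=\tau_{c_f}(y_f)$. By (7), the expected size of the set defining $s_f$ is at least
$$\sum_{s\in\Gamma}\Big(1-\frac{s}{1-1/M}\Big)=\frac M2.$$
A subset of $\Gamma$ of size $j$ has maximum at least $(j-1)/M$. Hence $\mathbb Es_f\ge\frac12-\frac1M$, and $\mathbb E\sum_f\varrho_fs_f\ge1-\eta/2$. This sum never exceeds 2, so it is at least $1-\eta$ with probability at least $\eta/4$.

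We can therefore fix a value $(s_1,s_2,s_3)$ with $\sum_f\varrho_fs_f\ge1-\eta$ that occurs with probability at least $\eta/(4M^3)$. Each triple has probability at most $3h/n$. So at least $\eta n/(12hM^3)$ triples can produce this value; call them *good*.

Let $(P_f,Q_f)$ be independent pairs with parameters $s_f$, and put $q_c=\mathbb E|Q_f\cap c|$ for $c$ in factor $f$. By (8) and the definition of $\tau_c$, every good triple satisfies
$$q_c\ge\frac1M\quad(c\in g),\qquad\sum_{c\in g}q_c\ge D_g-\mu_g+\frac1M.\tag{9}$$
By (5), for every $i$,
$$\sigma:=\sum_f\Pr(i\in P_f)=\frac{m^*}r\sum_f\varrho_fs_f\ge1.$$

*Step 3: obtaining an actual cover.* Introduce variables $t_i$ for the neurons, $z_c$ for the cells, and one further variable $z_0$. Define
$$F(t,z)=\prod_{f=1}^3\mathbb E\Big[\prod_{i\in P_f}\frac{t_i+(\sigma-1)z_0}{\sigma}\prod_cz_c^{|Q_f\cap c|}\Big].$$
By Cauchy–Binet, factor $f$ of this product is a positive multiple of
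$$\det\Big(\sum_i\lambda_i\frac{t_i+(\sigma-1)z_0}\sigma\,a_i^f(a_i^f)^T+\sum_cz_cE_c\Big).$$
If all variables have positive imaginary part, this matrix has positive definite imaginary part and is invertible. Thus $F$ is stable.

It is also a homogeneous probability generating polynomial. The mean exponent of $t_i$ is 1, and that of $z_c$ is $q_c$. Let $q_0$ be the mean exponent of $z_0$. For positive arguments, Jensen's inequality gives $F\ge t_1\cdots t_r\,z^q$.

Let $R(z)$ be the coefficient of $t_1\cdots t_r$ in $F$. We claim that
$$R(z)\ge e^{-r}z^q\qquad(z>0).\tag{10}$$
This is Gurvits's argument [10]. Suppose $\varphi$ is real-rooted with nonnegative coefficients, and $\varphi(t)\ge bt$ for all $t>0$, where $b>0$. If $\varphi(0)=0$, then $\varphi'(0)\ge b$. Otherwise $\varphi(t)\le\varphi(0)e^{t\varphi'(0)/\varphi(0)}$. This forces $\varphi'(0)>0$, and taking $t=\varphi(0)/\varphi'(0)$ gives $\varphi'(0)\ge b/e$.

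Apply this successively to $t_1,\dots,t_r$, with the remaining variables positive. By (S1), stability is preserved at each step. This proves (10) and shows that $R$ is stable.

Since $R$ is homogeneous, we may index its coefficients $R_\kappa$ by count vectors, which determine the exponent of $z_0$. Conditionally on $P_1,P_2,P_3$, the contribution to $R_\kappa$ is zero unless the sets cover $[r]$, and it is at most $\mathbb P_\Pi(\kappa)$. Hence
$$R_\kappa\le\max_{P_1\cup P_2\cup P_3=[r]}\mathbb P_\Pi(\kappa)\le1.\tag{11}$$

*Step 4: restoring the means.* For $\xi>0$, let $\omega$ minimize
$$\log R(e^\omega)-q\cdot\omega+\tfrac\xi2\|\omega\|^2,$$
where vectors include the coordinate of $z_0$. By (10) and $R(\mathbf 1)\le1$, a minimizer exists and satisfies $\xi\|\omega\|^2\le2r$.

The law $\pi(\kappa)=R_\kappa e^{\omega\cdot\kappa}/R(e^\omega)$ has mean $q-\xi\omega$. Take $\xi$ so small that every coordinate of this mean is within $1/(6M)$ of $q$. There are at most $2^{3n}$ count vectors, so the entropy of $\pi$ is at most $3n\log2$. By (10),
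$$\mathbb E_\pi\log R_\kappa=-\operatorname{Ent}(\pi)+\log R(e^\omega)-q\cdot\omega+\xi\|\omega\|^2\ge-4n.\tag{12}$$

*Step 5: finding live triples.* Fix a good triple $g$. By (S1), the marginal of $\pi$ on its cells has stable generating polynomial
$$\mathbb E_\pi\Big[u^{D_g-\sum_{c\in g}\kappa_c}\prod_{c\in g}z_c^{\kappa_c}\Big].$$
Indeed, one sets all other variables equal to $u$ and multiplies by an integer power of $u$. The means of this marginal satisfy (9) with $1/(2M)$ in place of $1/M$.

Every law with these two properties is live at $g$ with positive probability. To see this, note that its support contains a vector with
$$\sum_{c\in g}\kappa_c\ge D_g-\mu_g+1=\max_{c\in g}|c|+2.$$
If no entry is zero, this vector is live. If $\kappa_c=0$, the other two entries are at least 2. Since $\kappa_c$ has positive mean, (S2) raises it to 1 while lowering one other exponent by 1. The resulting vector is live.

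The laws with these two properties form a compact set, by (S1). The probability of being live at $g$ is therefore at least some $\gamma_0=\gamma_0(h,M)>0$.

Put $\gamma=\gamma_0\eta/(24hM^3)$. The expected number of live triples under $\pi$ is at least $2\gamma n$, and there are at most $n$ triples. So at least $\gamma n$ are live with probability at least $\gamma$. By (11) and (12), some $\kappa$ in this event has $-\log R_\kappa\le4n/\gamma$. Now (11) proves the lemma with $\Lambda=4/\gamma$. ∎

**Proof of Theorem 4.3.** First assume (5). Take $\gamma,\Lambda$ from Lemma A.3, then $\zeta$ from Lemma A.2, and then $L$ from Lemma A.1.

Suppose $\operatorname{rank}S\le r$ and $\|T-S\|^2<e^{-2L}\zeta n$. After a small perturbation, $S$ has a generic decomposition with $r$ terms. Lemma A.1 gives $S'$, still generic, with $\|T-S'\|^2<\zeta n$. Apply Lemma A.3 to $S'$. By (6), the resulting projections satisfy both hypotheses of Lemma A.2, which is a contradiction. Thus, under (5),
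$$\mathcal L_r\ge\Delta_0(h,\eta):=e^{-2L}\zeta>0.$$

We next remove the dependence on $h$. Let $m\le(1-\eta)m^*$. If $m\le(1-\eta/2)n$, then (3) gives $\mathcal L_m\ge\eta/2$. Otherwise $k>\eta n/2$. Since $n\ge2hk$, this forces $h<1/\eta$. It also gives $n\le(1-\eta/3)m^*$, so $r=\max(m,n)$ satisfies (5) with $\eta/3$. As $\mathcal L_m\ge\mathcal L_r$, we may take
$$\Delta(\eta)=\min\Big\{\frac\eta2,\ \min_{1\le h<1/\eta}\Delta_0(h,\eta/3)\Big\}.$$

For the upper bound, let $j=m^*-m$. The case $j=0$ is Lemma 4.2, and the case $j>n$ follows from $\mathcal L_m\le1$. Otherwise, delete terms $xy_\beta z_\beta$ from (2). A real term costs squared error 1 and saves one neuron. A complex term costs 2 and, by Lemma 4.2, saves at least two. Stopping when the error first reaches $j$ gives $\mathcal L_m\le(j+1)/n\le3j/m^*$. ∎

**Proof of Corollary 4.4.** Project both input factors onto the functions of mean zero. This removes the terms $A_{i,a}^2$ and $B_{i,b}^2$, and leaves a tensor of rank at most the width. Since $H\subseteq K$, it removes from (2) exactly the summand of the trivial character of $I$.

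The remaining target has threshold $m^*-h$ and squared norm $n-h\ge n/2$. Apply the lower bound just proved, with $l-1$ in place of $l$. ∎

### A.3. Proofs for Sections 4.3 and 4.4

**Proof of Proposition 4.5.** Three real products per complex product give rank at most $hl+3hk=n+hk$.

For the converse, assume $h_1=1$. Let $x^0$ equal 1 in every summand. Let $x^1$ equal $\iota$ in the complex summands and 0 in the real ones. The real matrix $T(x^0,\cdot,\cdot)$ is invertible. The complex matrix $T(x^0,\cdot,\cdot)+\iota T(x^1,\cdot,\cdot)$ has rank $n-hk$, because each of its $hk$ complex blocks has rank one.

In a real decomposition of $T$, discard the terms whose first factor vanishes on both $x^0$ and $x^1$, and suppose $r$ terms remain. The complex matrix then equals $B^T\Sigma C$, where $\Sigma$ is an invertible diagonal $r\times r$ matrix and $B,C$ have rank $n$. Sylvester's inequality gives $n-hk\ge2n-r$, as required.

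Finally, a bounded minimizing subsequence at width below $n+hk$ would have a limit point implementing the tensor exactly. ∎

**Lemma A.4.** If $h_1,h_2\ge2$, the form $O_{\mathbb C}(x,y,z)+(x'\cdot y')z'$, with new variables $x',y'\in\mathbb R^2$ and $z'\in\mathbb R$, has border rank at most $2h+2$.

*Proof.* Add a further real point $\xi_0$ to (4), with $c_0=0$. Put $\gamma_i=\prod_{j\ne i}(\xi_i-\xi_j)^{-1}$, and equip $\mathbb R^{2h+2}$ with the nondegenerate form $\langle u,v\rangle=\sum_i\gamma_iu_iv_i$.

Let $\mathcal A$ and $\mathcal B$ be the spaces of vectors $(F_x(\xi_i))_i$ and $(F_y(\xi_i))_i$. Their dimensions are at most $2h_1$ and $2h_2$. They are orthogonal by Lagrange interpolation, since $\deg F_xF_y\le2h$.

The pairing of $\mathcal B^\perp$ with $\mathcal A^\perp$ has rank at least
$$2h+2-2h_1-2h_2=2(h_1-1)(h_2-1)\ge2.$$
Choose linear maps $u:\mathbb R^2\to\mathcal B^\perp$ and $v:\mathbb R^2\to\mathcal A^\perp$ with $\langle u(x'),v(y')\rangle=x'\cdot y'$. Consider
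$$\sum_{i=0}^{2h+1}\big(F_x(\xi_i)+\rho u_i(x')\big)\big(F_y(\xi_i)+\rho v_i(y')\big)\big(c_i(z)+\rho^{-2}\gamma_iz'\big).$$
The negative powers of $\rho$ cancel by orthogonality. As $\rho\to0$, the sum tends to the left side of (4) plus $(x'\cdot y')z'$. Now let $\epsilon\to0$. ∎

**Proof of Theorem 4.6.** Along a separated sequence with loss tending to zero, pass to a subsequence in which each summand has a fixed number of neurons. Projecting the output shows that these neurons approximate their own summand. A real summand needs $h$ of them, because it has $h$ independent slices. A complex summand needs $2h+1$, by Lemma 4.2. The total is $m^*$, and approximating each summand separately attains it.

Now suppose $h_1,h_2\ge2$. One copy of $O_{\mathbb C}$ is a sum of $2h$ forms of type $(x'\cdot y')z'$, one for each real output coordinate. Among $2h+1$ copies, split one in this way and attach its pieces to the other $2h$, using Lemma A.4. The total width is
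$$2h(2h+2)=(2h+1)^2-1.$$
Each group of $2h+1$ complex summands therefore saves one neuron. ∎

### A.4. Proofs for Section 5

**Proof of Proposition 5.1.** By [17, Proposition 5.1], the component is a multiple of $\Re\operatorname{Tr}(\psi(a)\psi(b)\psi(c)^{-1})$. It is thus obtained by real linear substitutions from
$$\Re\operatorname{Tr}(XYZ)=\sum_{j=1}^d\Re\sum_{\alpha,\beta}X_{\alpha j}Y_{j\beta}Z_{\beta\alpha}.$$
Each of the $d$ terms is a copy of $O_{\mathbb C}$ with $h_1=h_2=d$. Lemma 4.2 gives border rank at most $d(2d^2+1)$.

The group $M_5(2)$ has four real linear characters, six conjugate pairs of linear characters, and two conjugate pairs of irreducible representations of dimension two. Each of the last two components consists of two copies of $O_{\mathbb C}$ with $h_1=h_2=2$. By Lemma A.4, 20 neurons approximate these two copies together with two forms $(x'\cdot y')z'$, which suffice for one complex product.

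Thus 40 neurons handle both large components and two of the six pairs of linear characters. The rest take $4\cdot3+4=16$ neurons, for a total of 56. ∎
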